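# A Computational No-Show Paradox in Judgment and Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregation rule satisfies participation if no agent gets an outcome closer to her own opinion by staying away. Kemeny's rule combines this axiom with respect for majorities, but it is NP-hard to compute. We show that this is not an accident of its definition. Suppose that a ranking rule satisfies participation, for Kendall tau distance, and never places an alternative immediately above one that beats it. Then computing an outcome of the rule is NP-hard. The same holds if the second condition is replaced by any polynomial approximation guarantee for the total margin of the overruled majorities. The reason is that on suitably cloned profiles, such rules must be almost exactly utilitarian. For judgment aggregation, with repeated issues and auxiliary variables allowed, we determine the finite constraint languages that admit a polynomial-time majoritarian rule with participation, assuming P ≠ NP.

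## 1 Introduction

Judgment aggregation asks how a group should settle several logically connected questions [16]. Its best-known special case is rank aggregation, where the questions are comparisons between alternatives. Majorities on the separate questions can be jointly inconsistent, so a rule has to decide which of them to overrule. One would like it to do so fairly, quickly, and without rewarding strategic behaviour.

Full strategyproofness is too much to ask, both of egalitarian rules [3] and of ranking rules that respect consistent majorities [15]. Botan, de Haan, Slavkovik and Terzopoulou [3] therefore brought a milder axiom into judgment aggregation. *Participation* excludes the no-show paradox, in which an agent gains by withholding her judgment. They proved that the egalitarian rule MaxHam satisfies it. But MaxHam is not majoritarian, and it is hard to compute [9]. This leaves the question of what participation costs.

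Consider a panel that has to rank a long list of applicants. It could use Kemeny's rule, which respects majorities and satisfies participation [5]. That is better than what is possible for choosing a single winner, where Moulin [19] proved the corresponding requirements incompatible. However, Kemeny's rule is NP-hard [1]. The panel might turn to ranked pairs, local search, or an approximation algorithm. Can some such method assure every panellist that voting will not backfire?

Our main result says that none can, unless P = NP. It covers every ranking rule with the *Condorcet property* of Young and Levenglick [22], under which neighbours in the outcome are never ordered against a majority. It also covers every rule that approximates the least total margin of overruled majorities within a polynomial factor. We assume neither anonymity nor neutrality, and we need participation only for single agents. Rules may return ties, which agents then evaluate optimistically. We do not settle the case of ranking rules that are only required to return the majority relation when it is a ranking.

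The hardness comes from a structural fact. On profiles in which every alternative has many clones, all of these rules can be forced to maximise total satisfaction, up to a small error. So participation, an ordinal condition on individuals, leaves almost no room there for egalitarian or other compromises. This also yields a new characterisation of Kemeny's rule.

For agendas described by logical constraints we obtain a complete classification, and here plain majoritarianism suffices. Three families of finite constraint languages admit a polynomial-time majoritarian rule with participation. For every other finite language, all such rules are NP-hard.

Section 2 fixes the model and Section 3 presents the axioms. Section 4 proves the structural theorem, and Section 5 gives the complexity results. The main technical lemma is proved in the Appendix.

## 2 Basic Model

An *agenda* consists of $m$ issues and a set $\mathcal J\subseteq\{-1,1\}^m$ of admissible *judgments*, where $1$ means acceptance. The *antipodal* vector of $J$ is $-J$. A *profile* $\mathbf J=(J_1,\dots,J_n)$ lists one admissible judgment per agent, and $(\mathbf J,J)$ is the profile in which a new agent with judgment $J$ has joined. The *margins* of $\mathbf J$ are the entries of $s(\mathbf J)=\sum_iJ_i$. A *rule* $F$ assigns a nonempty set $F(\mathbf J)\subseteq\mathcal J$ of *outcomes* to every profile, on each agenda in its domain.

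Agents prefer outcomes at smaller Hamming distance $H$ from their own judgment. Since
$$\langle J,z\rangle=m-2H(J,z),$$
we use $\langle J,z\rangle$ as the utility of outcome $z$ to an agent with judgment $J$.

In *rank aggregation* there is one issue for each pair among $K\ge2$ alternatives, and the admissible judgments are the linear orders. Then $H$ is the Kendall tau distance. A *ranking rule* is a rule for these agendas, for all $K$.

*Outcome determination* is the problem of producing some element of $F(\mathbf J)$, with the profile listed agent by agent. When we call it NP-hard, we mean that an NP-hard problem can be solved in polynomial time with one call to it, whichever outcome is returned.

## 3 Axioms and Rules

We start with two axioms for arbitrary agendas.

▶ A rule $F$ is **majoritarian** if, whenever no margin is zero and the vector $z$ of their signs is admissible, $F(\mathbf J)=\{z\}$.

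▶ A rule $F$ satisfies **participation** if for all $\mathbf J$, all $J\in\mathcal J$ and all $z\in F(\mathbf J)$ there is a $z'\in F(\mathbf J,J)$ with $H(J,z')\le H(J,z)$.

The latter is the axiom of Botan et al. [3] for the optimistic preference extension. It follows from their axiom for decisive preferences. For rules without ties, the choice of extension makes no difference.

The next two axioms concern ranking rules. The *cost* of a ranking is the sum of the margins of the strict majorities that it overrules.

▶ A ranking rule has the **Condorcet property** if no outcome places $a$ immediately before $b$ when a strict majority prefers $b$ to $a$.

▶ A ranking rule is **approximately majoritarian** if, for some constant $c$, every outcome on $K$ alternatives costs at most $K^c$ times the minimum.

Each of these implies majoritarianism. The first is one half of Young and Levenglick's Condorcet axiom [22]; we do not need their condition on tied pairs. It is also known as local Kemeny optimality [11]. The second can be met in polynomial time, even with factor $O(\log K\log\log K)$ [12].

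The utilitarian rule, called *Kemeny's rule* or the *median rule*, returns all maximisers of $\langle s(\mathbf J),z\rangle$ over $z\in\mathcal J$.

**Proposition 1.** *Any two of the Condorcet property, participation and polynomial-time outcome determination can be satisfied by a ranking rule.*

*Proof.* Kemeny's rule has the Condorcet property, since exchanging an offending adjacent pair raises the objective. If $z$ is optimal for $s$ and $z'$ is optimal for $s+J$, adding the two optimality inequalities gives $\langle J,z'\rangle\ge\langle J,z\rangle$. So it satisfies participation.

Maximising the same objective over the submitted rankings takes polynomial time. It satisfies participation by the same argument, the case $z'=J$ being trivial.

Finally, start from any ranking and exchange offending adjacent pairs until none remains. Each exchange restores one majority, so this takes polynomial time. ∎

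### 3.1 Relations with Earlier Converses

Bartholdi, Tovey and Trick [1] observed that the Young–Levenglick axioms imply NP-hardness, because they single out Kemeny's rule. Those axioms include reinforcement, a condition on merging whole electorates.

Closest to our argument is the work of Brandl, Brandt and Hofbauer [4]. They derive welfare maximisation from a form of participation in which the *sum* of utilities of any joining *group* must not fall. We borrow their device of adding the antipodal electorate together with one supporter of the optimum. Individual participation does not imply their inequality, because each newcomer may undo the gains of the previous one. Our task is to overcome this.

Mohsin et al. [17] study the complexity of detecting no-show paradoxes under given voting rules. Our results instead concern all rules satisfying certain axioms. In that respect they resemble the separation of truthful from efficient approximation [20] and a recent result on committee elections [10].

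## 4 Participation Forces Utilitarian Outcomes

To *$L$-clone* a ranking $x$ of $\{1,\dots,K\}$, replace each alternative $a$ by the *block* of clones $(a,1),\dots,(a,L)$, in this order. Call the result $x^L$, and clone profiles agent by agent. Write $N=KL$. Within a block, $(a,i)$ is *smaller* than $(a,j)$ if $i<j$.

For any ranking $z$ of the $N$ clones, define $\bar z$ by averaging the entries of $z$ over the $L^2$ pairs between each two blocks. Then $\bar z$ is the expected ranking obtained by drawing one clone from each block at random. In particular,
$$\langle s,\bar z\rangle\le\max_x\langle s,x\rangle\quad\text{for every }s.\tag{1}$$

A profile of arbitrary rankings of the clones is *$t$-robust* if there is an integer $S\ge1$ such that:

- all margins between different blocks have absolute value less than $S$;
- every clone beats every larger clone of its block by a margin of at least $3^tS$.

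The Condorcet property alone allows even very large majorities to be overruled. Together with participation, it protects almost all of them.

**Lemma 1.** *Let $F$ be a ranking rule that satisfies participation and either has the Condorcet property or is approximately majoritarian. There is a constant $C$ such that, if $t\ge C\log_2N$, then in every outcome of a $t$-robust profile each clone is preceded by at most $3\log_2N$ larger clones of its block.*

The proof is in the Appendix. The lemma separates what the rule may return from what agents may submit. We exploit this by constructing single agents whose preferences over the possible outcomes imitate the total utility of a whole group.

**Theorem 1.** *Let $F$ be as in Lemma 1. For all $K$ and all even $n$, one can compute numbers $L$ and $r$, in time and of size polynomial in $K+n$, with the following property. Take a profile of $n$ rankings of $K$ alternatives, with margins $s$. Append $r$ antipodal pairs of rankings and $L$-clone the result. Then every outcome $z$ of the new profile satisfies*
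$$\langle s,\bar z\rangle\ \ge\ \max_x\langle s,x\rangle-K^2.$$

*Proof.* Let $q$ be the least prime greater than $n+K$. Let $L$ be the least positive multiple of $q$ with
$$L\ge8K^2q^5(D+1),\qquad\text{where }D=3\log_2(KL).$$
Put $t=\lceil C\log_2N\rceil$, $S=n+q^2+1$ and $r=3^tS$. All these numbers are polynomially bounded. The new profile has margins $s$ between blocks and $n+2r$ within blocks. It therefore stays $t$-robust when up to $q^2$ arbitrary agents join.

Let $x$ maximise $\langle s,x\rangle$. Choose rankings $\sigma_0,\dots,\sigma_{q-1}$ of the original alternatives with
$$\sigma_0+\dots+\sigma_{q-1}=x-s.$$
To do so, take the $n$ antipodal rankings of the original profile and one copy of $x$. Fill up with antipodal pairs, which is possible since $q-n-1$ is even.

*The new agents.* For $\lambda,\mu\in\mathbb Z_q$, define a ranking $J_{\lambda\mu}$ of the clones as follows. Give $(a,i)$ the *level* $i+\lambda+\mu a \bmod q$, in $\{0,\dots,q-1\}$. List the clones by increasing level. Within level $\ell$, order the blocks by $\sigma_\ell$, and order clones of the same block increasingly. Interleavings of this kind are familiar from nontransitive dice and team comparisons [18].

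Fix two blocks $a\ne b$. Sum the sign of the comparison between them over all $q^2$ pairs of levels. Pairs of unequal levels cancel, and equal levels contribute
$$\sum_\ell(\sigma_\ell)_{ab}=(x-s)_{ab}.\tag{2}$$
As $(\lambda,\mu)$ varies, the levels of two fixed clones $(a,i)$ and $(b,j)$ run through every pair exactly once, because $a\not\equiv b\pmod q$. So once all $q^2$ agents have joined, the margins between blocks are $s+(x-s)=x$. By majoritarianism, the only outcome is then $x^L$.

*Their utilities.* Let $y$ be any ranking with the property in Lemma 1. Consider an initial segment of $y$, and let $T$ be the set of indices of the clones from one block that lie in it. At most $D$ members of $\{1,\dots,|T|\}$ are missing from $T$. Indeed, equally many members of $T$ exceed $|T|$, and these precede every missing clone. Hence each residue class modulo $q$ has $|T|/q\pm(D+1)$ members in $T$. Since $q$ divides $L$, the same holds for final segments.

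Let $A$ and $B$ be two blocks, with residue classes $A'\subseteq A$ and $B'\subseteq B$. Write $p(\cdot,\cdot)$ for the number of pairs whose first member precedes their second in $y$. Apply the estimate to the segment before each member of $B'$, and then to the segment after each member of $A$. This gives
$$p(A',B')=\frac{p(A,B')}q\pm\frac{(D+1)L}q=\frac{p(A,B)}{q^2}\pm\frac{2(D+1)L}q.$$
So the entries of $y$ on $A'\times B'$ sum to $L^2\bar y_{ab}/q^2\pm4(D+1)L/q$.

Each $J_{\lambda\mu}$ is constant on $A'\times B'$, and these constants sum to (2). Moreover, $y$ inverts at most $KLD$ pairs within blocks. Therefore
$$\langle J_{\lambda\mu},y\rangle=c_{\lambda\mu}+\frac{L^2}{q^2}\langle x-s,\bar y\rangle\pm4K^2q(D+1)L,\tag{3}$$
where $c_{\lambda\mu}$ does not depend on $y$.

*Letting them join.* Add the $q^2$ agents one at a time. Participation gives a sequence of outcomes from $z$ to $x^L$ in which no newcomer loses utility. Lemma 1 applies to all of them. By (3), each step lowers $\langle x-s,\bar y\rangle$ by at most $8K^2q^3(D+1)/L\le q^{-2}$. Hence
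$$\langle x-s,x\rangle\ge\langle x-s,\bar z\rangle-1.$$
Since $\langle x,x-\bar z\rangle\le K(K-1)$, the theorem follows. ∎

If a rule ignores the transformations used here, the conclusion extends to every profile. Call a ranking rule *invariant* if it meets three conditions:

- replicating the electorate does not change the outcomes;
- appending an antipodal pair does not change the outcomes;
- whenever $x$ is an outcome, $x^L$ is an outcome of the $L$-cloned profile.

**Corollary 1.** *Kemeny's rule is the maximal invariant ranking rule with participation and the Condorcet property. That is, it has these properties, and every outcome of any rule with these properties is a Kemeny ranking.*

*Proof.* Kemeny's rule meets the cloning condition by (1), and the other two invariance conditions are immediate. Conversely, let $x$ be an outcome of such a rule at margins $s$. Apply Theorem 1 to $4K^2$ copies of the profile, with $z=x^L$. The integer $\langle s,x\rangle$ is within $1/4$ of the optimum, so it is optimal. ∎

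Participation cannot be dropped here: Slater's rule, which overrules as few majorities as possible, has all the other properties.

## 5 Computational Aspects

We now turn to complexity. No invariance assumption is needed in this section.

### 5.1 Rank Aggregation

**Theorem 2.** *Outcome determination is NP-hard for every ranking rule that satisfies participation and either has the Condorcet property or is approximately majoritarian.*

*Proof.* Given a profile with margins $s$, computing the integer $\max_x\langle s,x\rangle$ is NP-hard [1]. Apply the construction of Theorem 1 to $4K^2$ copies of the profile, and obtain any outcome $z$. By Theorem 1 and (1), $\langle s,\bar z\rangle$ is within $1/4$ of that integer. Rounding recovers it. ∎

Thus, unless P = NP, insisting on participation changes the achievable approximation factor for the cost from $O(\log K\log\log K)$ to something worse than every polynomial.

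### 5.2 A Dichotomy for Constraint Languages

Let $\Gamma$ be a finite set of Boolean relations. A *$\Gamma$-agenda* is given by a conjunction of constraints from $\Gamma$ and a list of variables, the issues. A variable may be listed several times. Unlisted variables are existentially quantified.

Call $\Gamma$ *simple* if all its relations can be written as conjunctions of clauses from the same one of these three families:

1. clauses with at most two literals;
2. positive clauses, implications $u\to v$, and negative unit clauses;
3. negative clauses, implications, and positive unit clauses.

We use two standard consequences of Post's classification and the correspondence between clones and relations [2, 13, 21]. First, each of the three families defines a class of relations closed under existential quantification. Second, if $\Gamma$ is not simple, then conjunction, equality and existential quantification suffice to define from $\Gamma$ one of
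$$u\wedge v\to w,\qquad w\to u\vee v,\qquad u\oplus v\oplus w\oplus o=0.\tag{4}$$
Equalities can be removed by identifying variables.

**Theorem 3.** *If $\Gamma$ is simple, then $\Gamma$-agendas admit a polynomial-time majoritarian rule that satisfies participation and returns a single outcome. Otherwise, outcome determination is NP-hard for every majoritarian rule on $\Gamma$-agendas that satisfies participation.*

*Proof.* For simple languages we give rules under which no issue ever moves away from a newcomer's opinion.

In family 1, use the majority on each issue, with ties broken by the first agent. Any two winning coalitions intersect, so all clauses hold. A newcomer who agrees with the current decision on an issue makes its margin strictly favourable.

In family 2, use a quota rule [8] whose quota depends on the profile. Let $n_i$ be the number of agents accepting issue $i$. Accept $i$ if $n_i\ge k$, where $k\le\lfloor n/2\rfloor+1$ is the largest positive quota giving an admissible judgment. Write the agenda in family 2 without quantifiers. Every positive quota respects the implications and negative unit clauses. Hence
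$$k=\min\Big\{\lfloor n/2\rfloor+1,\ \min_Q\max_{i\in Q}n_i\Big\}\ge1,$$
where $Q$ ranges over the positive clauses. A newcomer raises $k$ by $0$ or $1$. So $n_i-k$ does not fall if she accepts $i$, and does not rise if she rejects it. The rule is majoritarian. It runs in polynomial time, because testing a quota is a dual-Horn satisfiability problem. Family 3 is symmetric.

Now suppose that $\Gamma$ is not simple. By symmetry between acceptance and rejection, it suffices to treat the first and third relations in (4). We call these the Horn case and the affine case.

*A hard problem.* Given a graph, take one variable for each vertex and each edge.

- In the Horn case, impose $u\wedge v\to e$ for every edge $e=uv$. Give vertices weight $1$ and edges weight $-1$. The maximum total weight of the true variables is the independence number.
- In the affine case, add a variable $o$ and impose $u\oplus v\oplus e\oplus o=0$. Give vertices weight $0$, edges weight $1$, and $o$ minus the number of edges. The maximum is the size of a largest cut.

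In both cases we obtain a solution set $Y\subseteq\{-1,1\}^m$ containing $\mathbf 1$ and $-\mathbf 1$, and weights $c$, such that computing $\max_{y\in Y}\langle c,y\rangle$ is NP-hard [14]. Put $s=6mc$ and $q=1+\max_i|s_i|$.

*The agenda.* There are $mq$ *ordinary* issues $a_{ij}$, with $i\le m$ and $j\in\mathbb Z_q$. Let $\widehat Y$ consist of the vectors $\hat y$ with $\hat y_{ij}=y_i$, for $y\in Y$. There are also *switch* variables $h$, each listed $mq+1$ times.

In the Horn case there is one switch, and the constraint is $h\to(a\in\widehat Y)$. In the affine case there is a switch $h_{ij}$ for each ordinary issue, and the constraint is $a\oplus h\in\widehat Y$. These are, respectively, conjunctions of implications with two or three premises, and of homogeneous parity equations with four or eight variables. With auxiliary variables, both can be expressed in polynomial size by the relevant relation in (4).

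In both agendas:

- $(a,\mathbf 1)$ is admissible exactly when $a\in\widehat Y$ (in the affine case, because $Y=-Y$);
- every $a$ extends to an admissible judgment, using $h=-1$ or $h=a$, respectively;
- the judgment $J_0$ that rejects everything is admissible.

*Forcing the switches.* Suppose that all ordinary margins have absolute value less than $S$, and all switch margins exceed $S$. Let $z$ be an outcome. After $S$ agents with judgment $J_0$ join, the only outcome is the majority judgment $(-\mathbf 1,\mathbf 1)$. By participation, $z$ is at least as far from $J_0$ as this judgment is. One switch outweighs all ordinary issues, so $z$ accepts every switch. Thus $z=(\hat y,\mathbf 1)$ for some $y\in Y$.

*The profile.* Use $q-1$ agents to create margin $s_i$ on every $a_{ij}$. Add $2q$ agents with judgment $(\mathbf 1,\mathbf 1)$ and $2q$ with $(-\mathbf 1,\mathbf 1)$. The previous paragraph applies with $S=2q$, even after up to $q$ more agents join. Let $(\hat y,\mathbf 1)$ be any outcome of this profile, and let $x\in Y$ be optimal.

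The entries of $x-s$ are odd and have absolute value at most $q$. So $x-s=\sum_{j\in\mathbb Z_q}\sigma_j$ for some $\sigma_j\in\{-1,1\}^m$. For each $\lambda\in\mathbb Z_q$, add an agent with $a_{ij}=(\sigma_{j+\lambda})_i$. Her utility from an outcome $(\hat y',\mathbf 1)$ is $\langle x-s,y'\rangle$ plus a constant.

After all $q$ agents have joined, the majority judgment is $(\hat x,\mathbf 1)$. Participation gives $\langle x-s,x\rangle\ge\langle x-s,y\rangle$. Hence $\langle s,y\rangle\ge\langle s,x\rangle-2m$. As $s=6mc$, the vector $y$ is optimal. ∎

De Haan [9] showed that on Horn constraints the median rule is intractable, while the ranked agenda rule runs in polynomial time. By Theorem 3, every polynomial-time majoritarian rule for Horn constraints must fail participation, unless P = NP.

## 6 Conclusion

Moving from single winners to rankings removes Moulin's impossibility, but under the Condorcet property it returns as a computational one. Participation forces the rule to solve the utilitarian optimisation problem. The same happens to majoritarian rules for every finite constraint language outside three simple families.

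Several questions remain. We do not know whether Theorem 2 holds for all majoritarian ranking rules; it would suffice to extend Lemma 1 to them. Our reduction uses many agents, so it says nothing about a fixed number of them. On the egalitarian side, MaxHam on independent issues has good approximation algorithms [6, 7]. It would be interesting to know whether deterministic approximation schemes for it can retain participation.

## A Appendix: Proof of Lemma 1

Suppose first that $F$ is approximately majoritarian with exponent $c$. In a $t$-robust profile, a ranking that orders every block increasingly costs less than $N^2S$. Any other ranking costs at least $3^tS$. So if $3^t\ge N^{c+2}$, every outcome orders every block increasingly.

From now on, let $F$ have the Condorcet property. The plan is to pull three wrongly ordered clones together until no small correction can make the outcome acceptable. Each step uses up one unit of robustness, so we must finish in $O(\log N)$ steps.

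### A.1 Steering the outcome

Let $O_t$ be the set of all outcomes of $t$-robust profiles, so that $O_{t+1}\subseteq O_t$. The words "smaller" and "larger", and the symbol $<$ between clones, always refer to clones of the same block.

**Observation 1.**

*(a) In every $z\in O_t$, adjacent clones of the same block are in increasing order.*

*(b) Let $t\ge1$, let $z\in O_t$, and let $J$ be any ranking. There is a $z'\in O_{t-1}$ with $H(J,z')\le H(J,z)$ in which adjacent clones of different blocks are ordered as in $J$.*

*Proof.* Part (a) is the Condorcet property. For (b), add $S$ copies of $J$ one at a time, applying participation each time. The margins between blocks now have the signs of $J$ and absolute value less than $2S$. Those within blocks are at least $3^tS-S\ge3^{t-1}\cdot2S$. Apply the Condorcet property. ∎

We call such a $z'$ a *response* to $J$. Suppose that $H(J,z')\le b$. Call a pair *reversed* if $J$ and $z'$ order it differently. For a clone $e$, define:

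- $\Delta(e)$, its position in $z'$ minus its position in $J$;
- $w(e)$, the number of reversed pairs with both members at most $b$ places from $e$ in $J$;
- $\delta^+(e)$, the greatest distance up to $b$ at which a smaller clone follows $e$ in $J$;
- $\delta^-(e)$, the greatest distance up to $b$ at which a larger clone precedes $e$ in $J$.

The last two are $0$ if there is no such clone.

**Claim 2.** *The members of a reversed pair are at most $b$ places apart in $J$. Moreover, $|\Delta(e)|\le w(e)$ and*
$$-\tfrac12\big(w(e)+\delta^-(e)\big)\ \le\ \Delta(e)\ \le\ \tfrac12\big(w(e)+\delta^+(e)\big).$$

*Proof.* Every clone lying in $J$ between the members of a reversed pair forms a reversed pair with one of them. This proves the first statement, and $|\Delta(e)|\le w(e)$ follows.

Suppose that $\Delta(e)>0$. Let $R$ be the set of clones that follow $e$ in $J$ and precede it in $z'$. Then $|R|\ge\Delta(e)$. Let $u$ be the immediate predecessor of $e$ in $z'$.

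If $u$ precedes $e$ in $J$, every member of $R$ is reversed with both $e$ and $u$. So $w(e)\ge2|R|$. Otherwise $u\in R$, and $u<e$ by Observation 1. At least $|R|-\delta^+(e)$ members of $R$ then follow $u$ in $J$, and these are reversed with $u$ too. So $w(e)\ge2|R|-\delta^+(e)$. In both cases the pairs counted lie within $b$ places of $e$, by the first statement. The lower bound on $\Delta(e)$ is symmetric. ∎

### A.2 Traps

A *trap* in a ranking is a triple $(e,f,g)$ of clones from one block, appearing in this order, with $g<e$ and $g<f$. Let $\alpha$ be the distance from $e$ to $f$, and $\beta$ the distance from $f$ to $g$.

We also count mirror images as traps. In a *mirrored* trap, the first clone is larger than the other two, $\alpha$ is the distance between those two, and $\beta$ is the distance from the first clone to the second. Observation 1 is unchanged when all rankings and all block orders are reversed. So we may always assume that a chosen trap is not mirrored.

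A trap has *span* $\alpha+\beta$ and *weight* $3\alpha+4\beta$. It is *balanced* if $2\alpha\le\beta$.

**Claim 3.** *No ranking in $O_t$ contains a trap of span at most $t$.*

*Proof.* We use induction on $t$; the cases $t\le1$ are trivial. Let $(e,f,g)$ be a trap of least span in $z\in O_t$, and suppose that its span is at most $t$.

We will obtain $J$ from $z$ by exchanging two adjacent clones of different blocks. By Observation 1, a response is then either $J$ itself, or $J$ with one adjacent decreasing pair from a single block exchanged. That pair cannot have been adjacent in $z$.

Suppose that the successor of $e$ lies in another block. Exchange it with $e$. In the response, $e$ may move one further place down, possibly past $f$. Both still precede $g$, which does not move. The span has decreased, contradicting the induction hypothesis.

Otherwise the successor of $e$ is larger than $e$, and we may take it as $f$. The predecessor of $g$ lies in another block, as it would otherwise be smaller than $g$ and give a trap of smaller span. Exchange it with $g$.

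If $e,f,g$ are now consecutive, there is no response: leaving $f,g$ adjacent violates Observation 1(a), and so does exchanging them, which puts $g$ directly after $e$. If they are not consecutive, $g$ still follows $e$ and $f$ in the response, and the span has again decreased. ∎

**Claim 4.** *Let $t\ge1$. Suppose that a lightest balanced trap in $z\in O_t$ has weight $W$ and $\beta\ge22$. Then some ranking in $O_{t-1}$ contains a balanced trap of weight at most $(1-1/242)W$.*

*Proof.* Let $(e,f,g)$ be this trap, and put $k=\lfloor\beta/22\rfloor$. Since $W\le11\beta/2$, we have $k\ge\beta/44\ge W/242$. It therefore suffices to lower the weight by $k$ while keeping the balance. Write $\alpha',\beta'$ for the distances in the response.

*Case 1: $\alpha\le9k$.* Put $b=k$, and obtain $J$ by moving $g$ up $b$ places. It passes no smaller clone $u$, since $(e,f,u)$ would be a lighter balanced trap in $z$. So $\delta^+(g)=0$, and $\Delta(g)\le w(g)/2$.

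In the response, $g$ still follows $e$ and $f$, which may have changed order. Let $d$ be the number of reversed pairs containing exactly one of $e$ and $f$. These two clones are more than $b$ places from $g$ in $J$, so $d+w(g)\le b$. The first and second of the positions occupied by $\{e,f\}$ shift by at most $d$ in total. Hence
$$3\alpha'+4\beta'\le W-4b+2w(g)+3d\le W-b.$$
Also $\alpha'\le\alpha+d\le10b$ and $\beta'\ge\beta-b-w(g)-d\ge20b$. So the trap is still balanced.

*Case 2: $\alpha>9k$.* Minimality gives three facts about $z$.

- No clone $u>e$ lies in the $3k$ places after $e$. Otherwise $(u,f,g)$ is a lighter balanced trap.
- No clone $u<g$ lies in the $3k$ places after $g$. Otherwise $(f,g,u)$ is a balanced mirrored trap of weight at most $9k+4\beta<W$.
- At most one clone $u<f$ lies in the $3k$ places after $f$. Any such clone satisfies $u<g$, since otherwise $(f,u,g)$ is a lighter balanced trap. So $u<e$. Two such clones would form, with $e$, a balanced mirrored trap of weight at most $9k+4(\alpha+3k)<7\alpha<W$.

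If a clone smaller than $f$ lies within $k$ places after $f$, put $b=3k$. Otherwise put $b=k$. Obtain $J$ by moving $e$ down $b$ places. The three facts give
$$\delta^-(e)=0,\qquad\delta^+(g)=0,\qquad\delta^+(f)\le b/3.$$

In $J$, the three clones are more than $2b$ places apart from each other. They therefore keep their order in the response, and $w(e)+w(f)+w(g)\le b$. We have
$$\alpha'=\alpha-b+\Delta(f)-\Delta(e),\qquad\beta'=\beta+\Delta(g)-\Delta(f).$$
Claim 2 now yields
$$3\alpha'+4\beta'\le W-3b+\tfrac32w(e)+w(f)+2w(g)\le W-b$$
and
$$2\alpha'-\beta'\le(2\alpha-\beta)-2b+w(e)+\tfrac32w(f)+\tfrac b2+w(g)\le0.$$
So the trap is lighter by at least $k$ and still balanced. ∎

We can now finish the proof of Lemma 1. Let $t\ge\lceil242\ln(4N)\rceil+31$, and suppose that $z\in O_t$ contains a balanced trap. Its weight is less than $4N$. Applying Claim 4 at most $\lceil242\ln(4N)\rceil$ times, we reach a ranking in $O_{31}$ with a balanced trap for which $\beta\le21$. This trap has span at most $31$, contradicting Claim 3.

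So $z$ contains no balanced trap. Fix a clone, and let $d_1<d_2<\dots$ be the distances to the larger clones preceding it. Then $d_{i+1}>\frac32d_i$ for all $i$. Hence there are at most $1+\log_{3/2}N\le3\log_2N$ such clones. ∎
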